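# Fair Clustering with Private Group Memberships: Privacy Costs What Robustness Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duppala, Luque, Dickerson and Esmaeili introduced robust fair $k$-center, in which every cluster must remain fair when $m$ group labels are wrong. We show that its optimal radius $R^*_m$ also determines, instance by instance, the cost of fair clustering when the labels are correct but must be kept secret. For any fixed number of groups, we give a polynomial-time, $(\varepsilon,\delta)$-jointly differentially private algorithm that with high probability returns an exactly fair clustering of radius at most $3R^*_m$, where $m=O(\log(n/\delta)/\varepsilon)$. Conversely, for $\delta\le n^{-8}$, if any jointly private algorithm achieves radius $R$ around an input, then $R^*_r\le 5R$ for $r=\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor$. The main tool is a private form of flow rounding, which rounds any fractional assignment while changing each load by only $O(\log n/\varepsilon)$.

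## 1 Introduction

Clustering is used to divide people among schools, services and offers. The fairness notion of Chierichetti et al. (2017), Bercea et al. (2019) and Bera et al. (2019) asks that each demographic group make up a prescribed share of every cluster. To enforce it, an algorithm must read the group labels, and its output can then reveal them. If a cluster is known to be half red and half blue, its other members can together deduce the color of the last one.

Duppala et al. (2024) address a different difficulty, namely that labels may be wrong. They require fairness under every coloring in an uncertainty set around the reported one, and give a 3-approximation with a small violation. Their model attaches to each instance a curve $R^*_0\le R^*_1\le\cdots$ of optimal radii, one for each noise level.

We ask whether this curve also gives the price of keeping the labels secret. Neither direction is immediate. A robust clustering may sort the points by color, and so need not be private. A private algorithm may move exactly the points whose colors changed, while a robust clustering may move nothing. Nevertheless the answer is yes, up to constant factors in the radius and in the noise level.

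**Outline and Contributions:** Section 2 reviews related work and Section 3 recalls the robust model. Section 4 defines the private problem, in which each point is told only its own center. Section 5 contains four results.

- Fractional assignments can be rounded privately with logarithmic error (Theorem 5.2). Independent rounding has error of order $\sqrt n$.
- A private algorithm is exactly fair at radius $3R^*_m$, with $m$ logarithmic (Theorem 5.3).
- Every private algorithm pays at least $R^*_r/5$, with $r$ of the same order for a fixed number of groups (Theorem 5.4).
- If the whole clustering is published, no constant ratio is possible (Theorem 5.7).

The paper is theoretical, and all proofs are in the appendices.

## 2 Additional Related Work

Protecting only the sensitive attribute was studied for fair classification by Jagielski et al. (2019). Rösner and Schmidt (2018) combine fair clustering with privacy in the sense of a minimum cluster size. We know of no earlier guarantee for proportionally fair clustering with differentially private labels.

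Robustness and privacy are closely linked in statistical estimation (Dwork and Lei, 2009; Asi et al., 2023; Hopkins et al., 2023). The general conversions from robustness to privacy publish their whole output, so Theorem 5.7 rules them out here. Our converse starts from group privacy, as in Georgiev and Hopkins (2022). Comparing with algorithms tailored to a neighborhood of the input is in the spirit of Asi and Duchi (2020).

Joint differential privacy is due to Kearns et al. (2014). The private matchings of Hsu et al. (2014) lose a fraction of the welfare and may leave agents unmatched, whereas we must place every point. Hsu et al. (2016) solve separable convex programs through private prices and individual best responses, with a violation bound that grows with the number of constraints. Dinitz et al. (2025) obtain purely additive logarithmic error for densest subgraph by running Hedge with Gaussian noise. Our fractional step combines these last two ideas, and we claim no novelty for it.

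The rounding step is the main new ingredient. It draws on perturb-and-MAP sampling (Papandreou and Yuille, 2011) and objective perturbation (Chaudhuri et al., 2011). Its accuracy proof is a region-growing argument.

## 3 Preliminaries and the Robust Model

### 3.1 Preliminaries

Let $P$ be a set of $n$ points with a metric $d$. Several points may share a location. A coloring is a map $\chi:P\to\{1,\dots,\ell\}$, where $2\le \ell\le n$, and $P_h=\chi^{-1}(h)$. We are given bounds $0<l_h\le u_h<1$ and write $\bar u=\max_h u_h$.

A *clustering* is a map $\phi:P\to P$ with at most $k$ values, called centers. Its clusters are the nonempty sets $\phi^{-1}(i)$ and its radius is $\max_j d(j,\phi(j))$. The *slacks* of a set $C$ are the numbers
$$|C\cap P_h|-l_h|C|\qquad\text{and}\qquad u_h|C|-|C\cap P_h|,\qquad h=1,\dots,\ell .$$
The *margin* of a clustering is the least slack of any of its clusters. The clustering is *fair* if its margin is nonnegative. Slacks add over disjoint unions, and recoloring one point changes each slack by at most 1.

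### 3.2 The Robust Model

At noise level $m$, the uncertainty set of Duppala et al. contains the colorings in which each color gains at most $m$ points and loses at most $m$ points. They prove that a clustering is fair under all of these exactly when its margin is at least $m$. Let $R^*_m(\chi)$ be the least radius of such a clustering, or $\infty$ if there is none.

Their subroutine GetCenters returns a maximal set $S_R\subseteq P$ with pairwise distances greater than $2R$. It does not read the colors. A *fractional assignment* $x$ gives each point $j$ a probability vector $(x_{i,j})$ on the centers $i\in S_R$ with $d(i,j)\le 3R$. Put
$$v_{i,h}(x)=\sum_{j\in P_h}x_{i,j},\qquad s_i(x)=\sum_{j\in P}x_{i,j}.$$
Let $f_q(x)$, for $q\in Q$, list the slacks $v_{i,h}-l_hs_i$ and $u_hs_i-v_{i,h}$ over all $i\in S_R$ and all $h$. Then $|Q|\le 2n^2$ and $|f_q|\le n$. The value
$$M(R,\chi)=\max_x\min_{q\in Q}f_q(x)$$
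is computed by a linear program. It changes by at most 1 when one point is recolored.

**Lemma 3.1** (Duppala et al., 2024). *If $R\ge R^*_m(\chi)$, then $|S_R|\le k$ and $M(R,\chi)\ge m$.*

## 4 Our Privacy Model and Problem Statement

The points, the metric, $k$ and the bounds are public. A trusted curator holds $\chi$, computes a clustering $\phi$, and tells each point $j$ its center $\phi(j)$.

**Definition 4.1** (Kearns et al., 2014). An algorithm is *$(\varepsilon,\delta)$-jointly private* if, whenever $\chi$ and $\chi'$ differ only at $j$, every event $E$ determined by the outputs of the points other than $j$ satisfies
$$\Pr_\chi[E]\le e^\varepsilon\Pr_{\chi'}[E]+\delta .$$

Thus a point's color is protected even if all other points collude. Ordinary differential privacy asks for the same inequality for all events.

We seek a jointly private algorithm that, with probability at least $1-\delta$, returns a fair clustering of small radius. No violation of the bounds is allowed. Throughout, $0<\varepsilon\le1$ and $0<\delta\le 1/4$. As is customary, we assume exact real arithmetic and exact sampling of noise.

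## 5 Algorithm and Theoretical Analysis

### 5.1 Our Algorithm: PrivateAlg

We keep the three steps of Duppala et al.: choose a radius, solve the linear program, and round. Each step is made private and uses up part of the margin. Set
$$\Lambda=\ln\frac{16n^3}{\delta},\qquad \tau=\bigl(78+210(1+\ell\bar u)\bigr)\frac{\Lambda}{\varepsilon},\qquad m=\Bigl\lceil \tau+\frac{18\Lambda}{\varepsilon}\Bigr\rceil,$$
$$T=n^2,\qquad \sigma=\frac{12\,n\sqrt\Lambda}{\varepsilon},\qquad \gamma=\frac{\varepsilon}{12\,T}.$$

**Algorithm 1 (PrivateAlg).**

1. *Radius.* Draw $\hat\tau=\tau+\mathrm{Lap}(6/\varepsilon)$. Scan in increasing order the values $R$ taken by $d$ for which $|S_R|\le k$. Stop at the first with $M(R,\chi)+\mathrm{Lap}(12/\varepsilon)\ge\hat\tau$, using fresh noise each time. If there is none, return one cluster with a fixed center.
2. *Fractional assignment.* For $t=1,\dots,T$:
   - Set $p^t_q\propto\exp\bigl(-\gamma\sum_{t'<t}\hat f^{t'}_q\bigr)$ for $q\in Q$.
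   - Let $x^t$ maximize $\sum_q p^t_qf_q(x)$. This objective separates over the points, so each point picks one center using only $p^t$ and its own color. Ties are broken in a public order.
   - Add independent $N(0,\sigma^2)$ noise to every $v_{i,h}(x^t)$ and every $s_i(x^t)$. Compute noisy slacks $\hat f^t_q$ from these counts.

   Let $\bar x=\frac1T\sum_t x^t$.
3. *Rounding.* Give point $j$ the distribution with mass $\bar x_{i,j}$ on the slot $(i,\chi(j))$. Apply Theorem 5.2 with parameter $\varepsilon/3$, and send each point to the center of its slot.

**Lemma 5.1.** *For fixed $R$, the noisy counts of Step 2 are together $(\varepsilon/3,\delta)$-differentially private. Except with probability $4n^2e^{-\Lambda}$, every $q$ has $f_q(\bar x)\ge M(R,\chi)-60\Lambda/\varepsilon$.*

The difficulty lies in Step 3. The MaxFlow rounding used by Duppala et al. preserves counts to within 1, which can expose a color. Independent rounding is private, but it can disturb a count by order $\sqrt n$ and would need that much margin. The next theorem gives privacy and small error together. Here joint privacy refers to an arbitrary change of one vector $x_j$, including its support.

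**Theorem 5.2 (Private flow rounding).** *Let each of $n$ agents hold a probability vector $x_j$ over $B$ slots. There is a polynomial-time, $(\varepsilon,0)$-jointly private algorithm that gives each agent $j$ one slot in the support of $x_j$, with the following guarantee. For every $\beta\in(0,1)$, with probability at least $1-\beta$, the number of agents in every slot $a$ differs from $\sum_jx_{j,a}$ by at most*
$$\frac{70}{\varepsilon}\ln\frac{8nB}{\beta}.$$

The algorithm gives each agent secret random utilities under which its favorite slot has law $x_j$. It then maximizes total utility minus a quadratic penalty for missing noisy target loads. This is one minimum-cost flow computation (Appendix C).

**Theorem 5.3.** *PrivateAlg runs in polynomial time and is $(\varepsilon,\delta)$-jointly private. If $\chi$ admits a fair clustering, then with probability at least $1-\delta$ the output is a fair clustering of radius at most $3R^*_m(\chi)$, where*
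$$m=O\Bigl(\frac{\ell\bar u}{\varepsilon}\log\frac n\delta\Bigr).$$

The factor $\ell\bar u$ is a constant when the number of groups is fixed, and also when all upper bounds are $O(1/\ell)$. We do not know whether it can be removed from Theorem 5.3 in general.

### 5.2 Every Private Algorithm Pays the Robust Cost

In this subsection let $\delta\le n^{-8}$ and $r=\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor$.

An algorithm can do well on a single input by hard-wiring the answer, so we ask it to do well nearby too. Let $R^{\rm priv}(\chi)$ be the least $R$ for which some $(\varepsilon,\delta)$-jointly private algorithm has the following property. On each coloring that differs from $\chi$ in at most $r$ points, it returns a fair clustering of radius at most $R$ with probability at least $1-\delta$. The algorithm may be designed for $\chi$ and may take unbounded time.

**Theorem 5.4.** *For every instance and every coloring $\chi$,*
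$$\tfrac15\,R^*_r(\chi)\ \le\ R^{\rm priv}(\chi)\ \le\ 3\,R^*_{r+m}(\chi).$$
*PrivateAlg achieves the upper bound for all $\chi$ at once.*

When $\ell\bar u=O(1)$, both $r$ and $r+m$ are $\Theta(\log(1/\delta)/\varepsilon)$. For the lower bound, imagine recoloring $r$ points near a center. The other points must behave almost as before, and the recolored points cannot travel far. So the nearby clusters must already hold $r$ units of slack between them.

Two examples complete the picture. The first shows that the lower bound comes from privacy, and not merely from having to succeed on a neighborhood. The second shows that the order of $m$ is optimal for a fixed number of groups, whatever the approximation ratio.

**Proposition 5.5.** *Take two colors, with $l_h=1/3$ and $u_h=2/3$.*

*(a) For $n=3r(L+2)$ there is an instance with $R^{\rm priv}(\chi)\ge L/10$, although every coloring within $r$ changes of $\chi$ has a fair clustering of radius at most 1.*

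*(b) Let $m'\ge1$, let $n\ge24m'$ be even, and let $\alpha<\infty$. Suppose that on all $n$-point inputs with $R^*_{m'}<\infty$, an $(\varepsilon,\delta)$-jointly private algorithm returns a fair clustering of radius at most $\alpha R^*_{m'}$ with probability at least $1-\delta$. Then $m'\ge\ln(1/\delta)/(4\varepsilon)$.*

### 5.3 Failure When Publishing the Whole Clustering

It matters that each point learns only its own center. Under ordinary differential privacy, even a polynomially large margin does not allow a constant ratio.

**Theorem 5.7.** *There is a constant $c>0$ such that, for every $\varepsilon\in(0,1]$, there are arbitrarily large two-color instances and a family of colorings with the following properties.*

1. *Each coloring in the family has a clustering of radius 1 and margin $\Omega(n^{1/24})$.*
2. *If $\delta<\varepsilon/(20n)$, no $(\varepsilon,\delta)$-differentially private algorithm returns, on each of these colorings with probability at least $1-\delta$, a fair clustering of radius less than $c\,\varepsilon^{-1}\ln n$.*

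## Appendix A: Useful Facts

**Fact A.1 (Group privacy).** Let $\chi,\chi'$ agree outside a set $A$ of size $t$, and let $E$ be determined by the outputs outside $A$. An $(\varepsilon,\delta)$-jointly private algorithm satisfies $\Pr_\chi[E]\le e^{t\varepsilon}(\Pr_{\chi'}[E]+t\delta)$. This follows by applying Definition 4.1 $t$ times.

**Fact A.2** (Dwork and Roth, 2014). Compare queries of sensitivity 1, each with fresh $\mathrm{Lap}(4/\varepsilon)$ noise, with a threshold carrying $\mathrm{Lap}(2/\varepsilon)$ noise. The index of the first query to reach the threshold is $(\varepsilon,0)$-differentially private. Also, privacy parameters add under adaptive composition.

**Fact A.3** (Bun and Steinke, 2016). Answer $T$ adaptively chosen vector queries of $\ell_2$-sensitivity $\Delta$, adding independent $N(0,\sigma^2)$ noise to each coordinate. The answers are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private, where $\rho=T\Delta^2/(2\sigma^2)$.

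**Fact A.4 (Gumbel-max).** Let $x$ be a probability vector and let $g_a=\ln x_a+\zeta_a$, with independent standard Gumbel variables $\zeta_a$. For fixed reals $\theta_a$, the maximizer of $g_a+\theta_a$ is $a$ with probability $x_ae^{\theta_a}/\sum_bx_be^{\theta_b}$. The expected maximum is $\ln\sum_bx_be^{\theta_b}$ plus Euler's constant.

## Appendix B: Omitted Proofs

**Proof of Lemma 3.1.** We recall the argument of Duppala et al. Take a clustering of radius at most $R$ and margin at least $m$. Distinct points of $S_R$ lie in distinct clusters, so $|S_R|\le k$. Send each cluster containing a point of $S_R$ to that point. Send every other cluster to a point of $S_R$ within $2R$ of its center. All distances are at most $3R$. Each point of $S_R$ receives at least one cluster, and slacks add. ∎

**Proof of Lemma 5.1.** *Privacy.* Given the earlier noisy counts, recoloring $j$ changes only the choice and the color of $j$. At most two counts $v_{i,h}$ and two counts $s_i$ change, each by 1, so $\Delta\le2$. Fact A.3 applies with $\rho=\varepsilon^2/(72\Lambda)$, and
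$$\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon/72+2\varepsilon/\sqrt{72}\le\varepsilon/3 .$$

*Accuracy.* Write $M=M(R,\chi)$ and $\hat f^t_q=f_q(x^t)+\xi^t_q$. Each $\xi^t_q$ is a centered Gaussian of variance at most $2\sigma^2$, independent of the past. Let
$$W_t=\sum_q\exp\Bigl(-\gamma\sum_{t'\le t}(\hat f^{t'}_q-M)\Bigr).$$
The choice of $x^t$ gives $\sum_qp^t_qf_q(x^t)\ge M$. Since $|f_q|\le n\le\sigma$, Hoeffding's lemma gives
$$\mathbb E[W_t\mid\text{past}]\le W_{t-1}\,e^{\gamma^2\sigma^2}\sum_qp^t_q\,e^{-\gamma(f_q(x^t)-M)}\le W_{t-1}\,e^{2\gamma^2\sigma^2}.$$
As $\gamma^2\sigma^2T=\Lambda$, we have $\mathbb EW_T\le|Q|e^{2\Lambda}$. So $W_T\le e^{3\Lambda}$ except with probability $|Q|e^{-\Lambda}$. In that case every $q$ satisfies
$$\frac1T\sum_t\hat f^t_q\ge M-\frac{3\Lambda}{\gamma T}=M-\frac{36\Lambda}{\varepsilon}.$$
The average $\frac1T\sum_t\xi^t_q$ is Gaussian with variance at most $288\Lambda/\varepsilon^2$. It exceeds $24\Lambda/\varepsilon$ with probability at most $e^{-\Lambda}$. A union bound and the linearity of $f_q$ finish the proof. ∎

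**Proof of Theorem 5.3.** The running time is clearly polynomial.

*Privacy.* Fix $j$ and the colors of all other points. Step 1 is $(\varepsilon/3,0)$-differentially private by Fact A.2. The noisy counts of Step 2 are $(\varepsilon/3,\delta)$-differentially private by Lemma 5.1. Given $R$ and these counts, the distribution passed to Step 3 by any other point does not depend on $\chi(j)$. By Theorem 5.2, the outputs of the other points are then $(\varepsilon/3,0)$-differentially private in $\chi(j)$. Now compose the three steps.

*Accuracy.* Step 1 uses at most $n^2$ Laplace variables. Except with probability $n^2e^{-\Lambda}$, each has absolute value at most $\Lambda$ times its scale. Two things then hold.

- The scan stops no later than the first $R$ with $M(R,\chi)\ge m$. If $R^*_m(\chi)$ is finite, Lemma 3.1 shows that it stops at some $R\le R^*_m(\chi)$.
- If the scan stops at $R$, then $M(R,\chi)\ge\tau-18\Lambda/\varepsilon$.

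If the scan does not stop, then $R^*_m(\chi)=\infty$. The single cluster $P$ is fair because it is a union of fair clusters.

Otherwise, Lemma 5.1 gives $f_q(\bar x)\ge210(1+\ell\bar u)\Lambda/\varepsilon$ for all $q$. Apply Theorem 5.2 with $B\le n^2$ and $\beta=\delta/2$. Rounding changes each $v_{i,h}$ by at most $210\Lambda/\varepsilon$, and each $s_i$ by at most $\ell$ times that. Hence all slacks stay nonnegative. Rounding respects supports, so the radius is at most $3R$, and at most $|S_R|\le k$ centers are used. The total failure probability is at most $5n^2e^{-\Lambda}+\delta/2\le\delta$. ∎

**Proof of Theorem 5.4.** If $\chi'$ differs from $\chi$ in at most $r$ points, then $R^*_m(\chi')\le R^*_{m+r}(\chi)$. The upper bound follows from Theorem 5.3.

For the lower bound, take an algorithm that achieves radius $R$ in the definition of $R^{\rm priv}(\chi)$. For each point $i$ and color $h$, fix a set $A_{i,h}$ of $r$ points of color $h$ in $\mathrm{Ball}(i,R)$. If there are fewer than $r$, take all of them. Let $\chi_{i,h}$ recolor $A_{i,h}$ with color $h+1$, taken cyclically.

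Let $E_{i,h}$ be the event that the output agrees outside $A_{i,h}$ with some clustering of radius at most $R$ that is fair under $\chi_{i,h}$. This event is determined by the outputs outside $A_{i,h}$. On input $\chi_{i,h}$ it fails with probability at most $\delta$. By Fact A.1, on input $\chi$ it fails with probability at most
$$e^{r\varepsilon}(n+1)\delta\le(n+1)\sqrt\delta .$$
We have $\delta+n\ell(n+1)\sqrt\delta\le n^{-8}+(n+1)/n^2<1$. So there is a clustering $\phi$ of radius at most $R$ that is fair under $\chi$ and satisfies every $E_{i,h}$.

Fix a center $i$ of $\phi$ and put $U_i=\phi^{-1}(\mathrm{Ball}(i,2R))$. We claim that all slacks of $U_i$ are at least $r$. Fix $h$, and let $\phi'$ be the clustering given by $E_{i,h}$.

First, $|A_{i,h}|=r$. Otherwise $\mathrm{Ball}(i,R)$ has no point of color $h$ under $\chi_{i,h}$. Since $u_h<1$, the cluster $\phi^{-1}(i)$ contains a point outside $P_h$, and $\phi'$ also sends this point to $i$. Then $\phi'^{-1}(i)$ is nonempty and has no point of color $h$ under $\chi_{i,h}$. This contradicts $l_h>0$.

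Second, both $\phi$ and $\phi'$ send all of $A_{i,h}$ into $\mathrm{Ball}(i,2R)$, and they agree elsewhere. Hence $U_i$ contains $A_{i,h}$ and equals $\phi'^{-1}(\mathrm{Ball}(i,2R))$. It is therefore a union of clusters that are fair under $\chi_{i,h}$, and so
$$|U_i\cap P_h|-r\ge l_h|U_i|,\qquad |U_i\cap P_{h+1}|+r\le u_{h+1}|U_i| .$$
Letting $h$ range over all colors proves the claim.

Now choose a maximal set $S$ of centers of $\phi$ with pairwise distances greater than $4R$. Move each cluster of $\phi$ to the point of $S$ nearest to its center. The radius becomes at most $5R$. Each $i\in S$ receives all of $U_i$, together with some further fair clusters. The margin is therefore at least $r$, and $R^*_r(\chi)\le5R$. ∎

**Proof of Proposition 5.5.** (a) Use positions $0,1,\dots,L$ on a line and $k=L+1$. Put $3r$ red and $3r$ blue points at position 0. Put $r$ red and $2r$ blue points at every other position. The red lower slack of $P$ equals $r$, so a clustering of margin $r$ has only one cluster. Thus $R^*_r(\chi)\ge L/2$, and Theorem 5.4 gives the lower bound.

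Now recolor at most $r$ points. Sort each color by decreasing position. Give successive blocks of $r$ red and $2r$ blue points to positions $L,L-1,\dots,1$, and give the rest to position 0. The number of points of a color at or beyond any position has changed by at most $r$, so each point moves at most one position. The last cluster has $6r$ points, of which between $2r$ and $4r$ are red. All clusters are fair.

(b) Take $k=2$ and two locations at distance 1. Put $3m'$ points of each color at the first and $t=n/2-3m'\ge9m'$ of each color at the second. Then $R^*_{m'}(\chi)=0$.

Let $\chi'$ turn the red points at the first location blue. Under $\chi'$ the single cluster $P$ has margin $t/3-2m'\ge m'$, so the guarantee applies to $\chi'$ too.

Let $E$ be the event that an originally blue point at the first location shares a cluster with a point at the second. Radius 0 excludes $E$, so $\Pr_\chi[E]\le\delta$. Fairness under $\chi'$ forces $E$, so $\Pr_{\chi'}[E]\ge1-\delta$. Fact A.1 gives
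$$1-\delta\le e^{3m'\varepsilon}(3m'+1)\delta\le e^{3m'\varepsilon}\delta^{7/8}.$$
Since $1-\delta\ge\delta^{1/8}$, we get $e^{3m'\varepsilon}\ge\delta^{-3/4}$. ∎

**Proof of Theorem 5.7.** Take an integer $N\ge\max(2,\varepsilon^{-2})$ and let $k=L=2\lceil\varepsilon^{-1}\ln N\rceil$. Define $a_0=N$ and $a_t=\lceil e^{4\varepsilon}a_{t-1}\rceil$. For $0\le t<L$, put $a_t$ red points at position $t$ of a line and $a_t$ blue points at position $t+1$. Set $u_h=e^\varepsilon/(1+e^\varepsilon)$ and $l_h=1-u_h$. The family consists of all colorings with these counts at each position.

Since $a_t\le e^{5\varepsilon}a_{t-1}$, we have $n=O(N^{12})$, and so $L=\Omega(\varepsilon^{-1}\ln n)$. Grouping the red points at $t$ with the blue points at $t+1$ gives radius 1 and margin $N\tanh(\varepsilon/2)\ge\sqrt N/3$. This proves the first property.

Suppose an algorithm succeeds on the family with radius less than $L/4$. Draw its input uniformly from the family. Let $U$ be the union of the output clusters that meet position $L/2$. Let $X$ and $Y$ count the red and the blue points of $U$ at positions $1,\dots,L-1$. On success, $U$ avoids both ends of the line and is fair, so $Y\ge1$ and $X\le e^\varepsilon Y$. Hence
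$$\mathbb EY\ge1/2,\qquad \mathbb EX\le e^\varepsilon\,\mathbb EY+n\delta .$$

Let $j$ be a point at an interior position. If $j$ is blue, swap its color with that of a uniformly random red point at the same position. This couples the input conditioned on $j$ being blue with the input conditioned on $j$ being red, at a cost of two changes. So
$$\Pr[j\in U\mid j\text{ blue}]\le e^{2\varepsilon}\Pr[j\in U\mid j\text{ red}]+4\delta .$$
Also $\Pr[j\text{ blue}]\le e^{-4\varepsilon}\Pr[j\text{ red}]$. Summing over $j$ gives $\mathbb EY\le e^{-2\varepsilon}\,\mathbb EX+4n\delta$. Combining the bounds,
$$\varepsilon/4\le(1-e^{-\varepsilon})\,\mathbb EY\le5n\delta,$$
which contradicts $\delta<\varepsilon/(20n)$. ∎

## Appendix C: Private Flow Rounding

This appendix proves Theorem 5.2. Let $\kappa=\varepsilon/10$ and $c=\sum_jx_j\in\mathbb R^B$. Write $\mathbf 1_a$ for the unit vector of slot $a$.

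An assignment $\psi$ gives each agent $j$ a slot in the support of $x_j$. Its load vector is $v(\psi)=\sum_j\mathbf 1_{\psi(j)}$. All maxima over the slots of an agent range over that agent's support.

**Algorithm 2.**

1. Draw $g_{j,a}=\ln x_{j,a}+\zeta_{j,a}$, with independent standard Gumbel variables $\zeta_{j,a}$.
2. Draw $z\in\mathbb R^B$ with density $p(z)\propto e^{-\kappa\|z\|_1}$.
3. Return an assignment maximizing $F_{c+z}$, where
$$F_y(\psi)=\sum_jg_{j,\psi(j)}-\frac\kappa2\,\|v(\psi)-y\|_2^2 .$$

The values $g$ and $z$ are never released. The penalty is separable and convex, so Step 3 is a minimum-cost flow problem. Each slot is joined to the sink by $n$ unit arcs carrying its increasing marginal penalties.

### C.1 Stability of the loads

**Lemma C.1.** *Fix any set of agents and their utilities. If $\psi$ maximizes $F_y$ and $\psi'$ maximizes $F_{y'}$, then*
$$\|v(\psi')-v(\psi)\|_\infty\le1+2\|y'-y\|_\infty .$$

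*Proof.* Write $v,v'$ for the two load vectors and suppose $v'_a>v_a$. Draw an arc $\psi(j)\to\psi'(j)$ for each agent. By flow decomposition there is a simple path to $a$ from some $b$ with $v'_b<v_b$.

For the agents on this path, exchange their slots between $\psi$ and $\psi'$. The combined utility is unchanged, and the loads become $v+w$ and $v'-w$, where $w=\mathbf 1_a-\mathbf 1_b$. By optimality the combined penalty does not decrease:
$$\|v+w-y\|_2^2+\|v'-w-y'\|_2^2\ge\|v-y\|_2^2+\|v'-y'\|_2^2 .$$
This says $\langle v'-v,w\rangle\le\langle y'-y,w\rangle+2$. The left side is at least $v'_a-v_a+1$, which gives the bound. The case $v'_a<v_a$ is symmetric. ∎

### C.2 Privacy

Fix an agent $j$ and write $x=x_j$. Condition on the utilities of the other agents, whose law does not depend on $x$. Let $V(y)$ be the maximum of $F_y$ over assignments of the other agents only.

The algorithm gives $j$ the slot $a^*$ that maximizes $g_{j,a}+V(c+z-\mathbf 1_a)$. It gives the others a maximizer for the target
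$$y^*=c+z-\mathbf 1_{a^*}.$$
Almost surely, distinct assignments of the others have distinct total utilities. Their maximizer is then unique for all targets outside finitely many hyperplanes. So it suffices to show that $y^*$ has a density that changes by a factor of at most $e^\varepsilon$ when $x$ changes.

By Fact A.4, the density of $y^*$ is
$$p^*(y)=\sum_a p(y+\mathbf 1_a-c)\;\frac{x_a}{\sum_bx_b\,e^{V(y+\mathbf 1_a-\mathbf 1_b)-V(y)}} .\tag{1}$$

Fix $y$. Let $v$ be the load vector of a maximizer at $y$, and put $\pi=\kappa(v-y)$. For $a\ne b$, let $w=\mathbf 1_a-\mathbf 1_b$, and let $v'$ be the load vector of a maximizer at $y+w$. Evaluating each maximizer at the other target gives
$$\kappa\langle v-y,w\rangle-\kappa\ \le\ V(y+w)-V(y)\ \le\ \kappa\langle v'-y,w\rangle-\kappa .$$
Lemma C.1 gives $\|v'-v\|_\infty\le3$, so $\langle v'-v,w\rangle\le6$. Hence, for all $a$ and $b$ including $a=b$,
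$$-\kappa\ \le\ V(y+\mathbf 1_a-\mathbf 1_b)-V(y)-(\pi_a-\pi_b)\ \le\ 5\kappa .$$
The fraction in (1) therefore lies between $e^{-5\kappa}$ and $e^{\kappa}$ times
$$\frac{x_ae^{-\pi_a}}{\sum_bx_be^{-\pi_b}},$$
and these numbers sum to 1 over $a$.

Put $c^-=c-x$, which does not depend on $x$. Since $\|\mathbf 1_a-x\|_1\le2$, the value $p(y+\mathbf 1_a-c)$ is within a factor $e^{2\kappa}$ of $p(y-c^-)$. Thus
$$e^{-7\kappa}\,p(y-c^-)\ \le\ p^*(y)\ \le\ e^{3\kappa}\,p(y-c^-).$$
Neither bound depends on $x$. Two choices of $x$ therefore give densities within a factor $e^{10\kappa}=e^\varepsilon$ of each other. ∎

### C.3 Accuracy

Let $\Lambda_0=\ln(8nB/\beta)$. We first study an assignment $\psi$ that maximizes $F_c$, with the noiseless target, and put $D=v(\psi)-c$. We show that $\psi$ is supported by prices close to $\kappa D$. We then show that the number of slots above a high price halves each time that price rises by 1.

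**Lemma C.2.** *There is $\lambda\in\mathbb R^B$ such that $|\lambda_a-\kappa D_a|\le\kappa/2$ for all $a$, and*
$$\lambda_{\psi(j)}-\lambda_b\le g_{j,\psi(j)}-g_{j,b}$$
*for every $j$ and every $b$ in the support of $x_j$.*

*Proof.* Form a digraph on the slots and one extra node $o$. It has an arc $\psi(j)\to b$ of length $g_{j,\psi(j)}-g_{j,b}$ for each such pair $j,b$ with $b\neq\psi(j)$. For each slot $a$ it has an arc $a\to o$ of length $\kappa(D_a+\frac12)$ and an arc $o\to a$ of length $-\kappa(D_a-\frac12)$.

A cycle $o\to a\to o$ has length $\kappa$. Every other simple cycle describes a reassignment of distinct agents, and its length is the resulting decrease in $F_c$. So there is no negative cycle. Let $\lambda_a$ be the distance from $a$ to $o$. The triangle inequalities along the arcs are the stated bounds. ∎

For $\mu\in\mathbb R^B$ define
$$Y_j(\mu)=\max_bg_{j,b}-\max_b(g_{j,b}-\mu_b),\qquad Z(\mu)=\sum_j\bigl(Y_j(\mu)-\langle x_j,\mu\rangle\bigr).$$

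**Lemma C.3.** *If $\mu_a=G(\lambda_a)$ for a nondecreasing 1-Lipschitz function $G$, then $\langle\mu,D\rangle\le Z(\mu)$.*

*Proof.* Let $a=\psi(j)$. We claim that $g_{j,b}-\mu_b+\mu_a\le\max_{b'}g_{j,b'}$ for every $b$. This is clear if $\mu_a\le\mu_b$. Otherwise $\lambda_a>\lambda_b$, and the claim follows from
$$\mu_a-\mu_b\le\lambda_a-\lambda_b\le g_{j,a}-g_{j,b}.$$
Thus $\mu_{\psi(j)}\le Y_j(\mu)$. Sum over $j$ and subtract $\langle c,\mu\rangle$. ∎

The next bound depends on the number of slots that $\mu$ touches, and only logarithmically on the number of agents.

**Lemma C.4.** *With probability at least $1-\beta/2$, every $\mu\in[0,1]^B\cup[-1,0]^B$ satisfies*
$$Z(\mu)\le17\Lambda_0\,|\mathrm{supp}\,\mu| .$$

*Proof.* Fix $\mu$ and $j$. Put
$$\bar\mu=\langle x_j,\mu\rangle,\qquad \nu=\sum_bx_{j,b}(\mu_b-\bar\mu)^2\le1,\qquad X=Y_j(\mu)-\bar\mu .$$
Fact A.4 and the inequality $e^{-t}\ge1-t+t^2/3$ for $|t|\le1$ give
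$$\mathbb EX=-\ln\sum_bx_{j,b}\,e^{-(\mu_b-\bar\mu)}\le-\ln(1+\nu/3)\le-\nu/4 .$$

Let $A$ maximize $g_{j,b}$ and let $A'$ maximize $g_{j,b}-\mu_b$. Then $\mu_{A'}\le Y_j(\mu)\le\mu_A$, so $|X|\le1$. By Fact A.4, $\Pr[A=b]=x_{j,b}$ and $\Pr[A'=b]\le e\,x_{j,b}$. Hence
$$\mathbb EX^2\le\mathbb E(\mu_A-\bar\mu)^2+\mathbb E(\mu_{A'}-\bar\mu)^2\le4\nu .$$
Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
$$\mathbb Ee^{X/16}\le1-\nu/64+4\nu/256=1 .$$
The agents are independent, so $\Pr[Z(\mu)>16t]\le e^{-t}$ for all $t\ge0$.

Now consider the vectors in $[0,1]^B\cup[-1,0]^B$ whose entries are multiples of $1/n$. At most $2(nB)^q$ of them have support of size $q$. So all of them satisfy $Z(\mu)\le16\Lambda_0|\mathrm{supp}\,\mu|$, except with probability
$$\sum_{q\ge1}2(nB)^qe^{-q\Lambda_0}=2\sum_{q\ge1}(\beta/8)^q\le\beta/2 .$$

Round a general $\mu\ne0$ toward zero onto this grid. The support does not grow. Both $Y_j(\mu)$ and $\langle x_j,\mu\rangle$ move by at most $1/n$, and in the same direction. So $Z$ changes by at most $1\le\Lambda_0$. ∎

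**Completing the proof of Theorem 5.2.** Assume the event of Lemma C.4. It covers all $\mu$ at once, so we may choose $\mu$ in terms of $\lambda$.

Let $t_0=\kappa(34\Lambda_0+\frac12)$ and $K(t)=|\{a:\lambda_a>t\}|$. For $t\ge t_0$ take
$$\mu_a=\min\{1,\max\{0,\lambda_a-t\}\}.$$
The support of $\mu$ has size $K(t)$, and on it $D_a\ge34\Lambda_0$ by Lemma C.2. Lemmas C.3 and C.4 give
$$34\Lambda_0\,K(t+1)\le\langle\mu,D\rangle\le17\Lambda_0\,K(t).$$
So $K(t+1)\le K(t)/2$. Since $K(t_0)\le B$, it follows that $\max_a\lambda_a\le t_0+\log_2(2B)$.

For the other side take $\mu_a=-\min\{1,\max\{0,-\lambda_a-t\}\}$, which is again a nondecreasing 1-Lipschitz function of $\lambda_a$. On its support $D_a\le-34\Lambda_0$. The same argument gives $\min_a\lambda_a\ge-t_0-\log_2(2B)$. By Lemma C.2,
$$\|D\|_\infty\le34\Lambda_0+1+\frac{\log_2(2B)}{\kappa}.$$

Finally, $\|z\|_\infty\le\Lambda_0/\kappa$ except with probability $Be^{-\Lambda_0}\le\beta/2$. By Lemma C.1, the loads returned by Algorithm 2 then differ from $v(\psi)$ by at most $1+2\Lambda_0/\kappa$. Since $\log_2(2B)\le1.5\Lambda_0$ and $\Lambda_0\ge2$, every load differs from the corresponding entry of $c$ by at most
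$$34\Lambda_0+2+\frac{3.5\,\Lambda_0}{\kappa}\le\frac{70\,\Lambda_0}{\varepsilon}.\qquad∎$$
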